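# THE APPROXIMABILITY OF THE MULTI-PERIOD CONCAVE COST PROBLEM FOR COMMUNICATION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An undirected network must meet a different requirement matrix in each of $T$ periods. Channels may be installed, kept in operation, or dismantled and reused elsewhere. Every arc has its own cost functions, which are constant in time, nondecreasing and subadditive (concave, for example), and dismantling costs no more than installing. Let $N$ be the sum of the numbers of nodes, arcs and periods and of a known bound on the total requirement of a period.

A deterministic polynomial-time procedure is given whose cumulative cost, at every date, is within a factor $2^{O(\sqrt{\log T})}(\log N)^{O(1)}$ of the least possible. It uses no forecast of the requirement matrices. It is then shown that, unless NP has quasi-polynomial-time algorithms, no polynomial-time procedure attains the factor $2^{c\sqrt{\log N}}$, for a certain $c>0$, even with a perfect forecast. Under this hypothesis the best attainable factor is therefore $2^{\Theta(\sqrt{\log N})}$. Almost the same lower bound holds for a single source-sink pair, for which the one-period problem is a shortest chain problem.

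## CHAPTER 1

### 1.1 Introduction

The subject of this paper is the planning of a communication network whose traffic changes from one period to the next. Sen [S-1] studied the one-period problem, in which one requirement matrix is to be met at least cost and each arc has its own concave cost function. He closed his thesis (Section 5.4) by describing the problem a telephone company actually has. Requirements change over the years, facilities can be added or moved, budgets may be imposed, and the discounted cost is to be minimized. He judged this problem to be far more complex than his own, and proposed it as a subject for heuristics.

A small example shows what is new. Two cities can be joined by a rented line, which costs 3 dollars per period, or by a cable, which costs 20 dollars to install and 1 dollar per period. Suppose one channel is needed in twenty periods. If these periods are consecutive, the cable costs 40 dollars and the line 60. If they are ten periods apart, the line still costs 60 dollars, but the cable costs 211. The best route thus depends on the rhythm of the traffic as well as its volume. When several pairs share an arc, that rhythm depends in turn on the routing.

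We determine how closely a polynomial-time procedure can approach the optimum of the multi-period problem, up to a constant in the exponent and under a standard complexity hypothesis.

### 1.2 The Problem and Its Difficulties

#### 1.2.1 Network Description and Cost Assumptions

Sen describes the problem in words. We formalize it as follows.

The network is connected and undirected, with $n$ nodes and $M$ arcs. There are $T\ge2$ periods. In period $t$, a nonnegative integer number $r_{uv}(t)$ of channels is required between nodes $u$ and $v$. The requirements of any one period add up to at most $D$. Put $N=n+M+T+D$. Logarithms are to base 2, and a *chain* is a path without repeated nodes.

A *plan* gives each arc $m$ an integer capacity $C_m(t)\ge0$, with $C_m(0)=0$. The requirements of period $t$ must be routable simultaneously within the capacities of that period. Flows may be split, and the routing may change between periods.

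Each arc has four cost functions on the nonnegative integers:

- $a_m(x)$, the cost of adding $x$ channels;
- $d_m(x)$, the cost of dismantling $x$ channels;
- $b_m(x)$, the cost of operating $x$ channels for one period;
- $w_m(x)$, the value of the reusable equipment tied up in $x$ channels.

Equipment released from one arc may be used on any other, so the company buys only as much as it has ever needed at one time. The cumulative cost through period $t$ is

$$
Z(t)=\sum_{\tau\le t}\sum_m\Big[a_m\big(\Delta_m^+(\tau)\big)+d_m\big(\Delta_m^-(\tau)\big)+b_m\big(C_m(\tau)\big)\Big]+\max_{\tau\le t}\sum_m w_m\big(C_m(\tau)\big). \tag{1.1}
$$

Here $\Delta^+_m(\tau)$ and $\Delta^-_m(\tau)$ are the positive and negative parts of $C_m(\tau)-C_m(\tau-1)$. Let $Z^*(t)$ be the least value of $Z(t)$ over all plans. Different dates may have different minimizing plans.

Two assumptions are made throughout.

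**(A1)** Every cost function $f$ is nondecreasing, with $f(0)=0$ and $f(x+y)\le f(x)+f(y)$.

**(A2)** $d_m(x)\le a_m(x)$ for all $m$ and $x$.

Assumption (A1) admits nondecreasing concave costs, fixed charges, and step functions with equal widths and decreasing heights. The functions of different arcs need not be related. The procedure reads only their values at powers of two, which are taken to be rational.

If only the $b_m$ are present, we have $T$ separate one-period problems. If only the $a_m$ are present, we have the other problem of Sen's Section 5.4, in which one network is built to serve all periods.

#### 1.2.2 Theoretical Difficulties

In the one-period problem an arc can be replaced, at the loss of a constant factor, by parallel arcs that each have a fixed cost and a cost per channel. A chain is then described by two numbers.

In the present problem each arc also has a time constant, namely the length of idleness after which dismantling becomes worthwhile. The arcs of one chain may have many different time constants, so a chain is described by a vector whose length grows with $T$. One chain can be far cheaper than another for one rhythm of traffic and far dearer for a second. Our upper and lower bounds both come from counting how many essentially different vectors there are.

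### 1.3 Results

**Theorem 1.1:**

Under (A1) and (A2), there is a deterministic polynomial-time procedure which produces a plan with

$$Z(t)\le\alpha\,Z^*(t)\quad\text{for every }t=1,\dots,T,\qquad \alpha=2^{O(\sqrt{\log T})}(\log N)^{O(1)} .$$

The procedure is given the network, the costs, $T$ and $D$ at the start. It fixes the capacities and routes of period $t$ before seeing any later requirement. Each pair uses a single chain in each period.

**Corollary 1.1:**

The same plan is within the factor $\alpha$ of the least discounted cost, for every sequence of discount factors $\delta_1\ge\dots\ge\delta_T\ge0$. If some plan meets given yearly budgets, with unspent money carried forward, then this plan meets $\alpha$ times those budgets in the same sense.

**Proof:**

With $\delta_{T+1}=0$, the discounted cost is $\sum_t\delta_t\,(Z(t)-Z(t-1))=\sum_t(\delta_t-\delta_{t+1})Z(t)$. The budget conditions are upper bounds on the numbers $Z(t)$. ||

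A *fixed charge* is a cost function which has the same value at every $x\ge1$.

**Theorem 1.2:**

Suppose that not every problem in NP can be solved in deterministic quasi-polynomial time. There is a constant $c>0$ such that no polynomial-time procedure, even when given all requirements in advance, can guarantee $Z(T)\le\alpha Z^*(T)$ in any of the following cases.

(i) $\alpha=2^{c\sqrt{\log N}}$, all pairs have a common sink, and $d_m=w_m=0$.

(ii) $\alpha=2^{(\log N)^{1/2-\eta}}$ for a fixed $\eta\in(0,\tfrac12)$, there is only one source-sink pair, and $d_m=w_m=0$.

(iii) $\alpha=2^{c\sqrt{\log N}}$, all pairs have a common sink, and $d_m=b_m=0$.

In each case the costs may be restricted to fixed charges and the requirements to 0 and 1.

Since $T\le N$, the two theorems place the best attainable factor at $2^{\Theta(\sqrt{\log N})}$ under the stated hypothesis. This grows faster than every power of $\log N$ and more slowly than every positive power of $N$. In particular, the exponent $O(\sqrt{\log T})$ of Theorem 1.1 cannot be replaced by $o(\sqrt{\log T})$.

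## CHAPTER 2

This chapter reviews the earlier work and identifies the ideas borrowed from it.

R. E. Gomory and T. C. Hu [G-2] solved the synthesis problem with time-varying requirements when the network is built once, capacities are continuous and costs are linear. B. Yaged [Y-1] and N. Zadeh [Z-1] studied the growth of networks under concave costs. Later work includes decomposition methods for network expansion [F-2] and integer programming formulations with modular capacity adjustments [S-2]. We know of no earlier polynomial-time guarantee of the form $N^{o(1)}$ for the model of Section 1.2.1.

The one-period problem is now called non-uniform buy-at-bulk network design. For $h$ pairs, C. Chekuri, M. Hajiaghayi, G. Kortsarz and M. Salavatipour [C-2] obtained the factor $O(\log^4h)$. Chekuri and R. Jain [C-3] rounded the natural linear program, and I. Gholami and Hajiaghayi [G-1] have recently reached $O(\log h)$. A polylogarithmic factor is also possible when pairs arrive one at a time and never leave [C-1]. Theorem 1.2 separates the multi-period problem from all of these, and so confirms Sen's judgment.

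A. Meyerson [M-1], and B. Anthony and A. Gupta [A-1], studied networks whose arcs are leased for limited times. Their prices are uniform: a lease costs the length of the arc times a factor common to all arcs. There is then only one metric, and it can be replaced by a random tree, as in [A-3]. Our model has no such single metric.

Gupta, Hajiaghayi and A. Kumar [G-3] gave a polylogarithmic factor for the two-stage stochastic Steiner tree problem with two unrelated metrics. They also showed that it becomes as hard as Label Cover when prices depend on the scenario. Gupta, K. Talwar and U. Wieder [G-5] studied acquisition and holding costs over time. They obtained logarithmic factors for matroids and polynomial hardness for matchings, with holding costs that vary by period.

The skeleton of our reduction, with one arc for each label, is the familiar one of [D-1, G-3]. The new element is a device which makes an arc effectively unavailable in certain seasons although its prices never change.

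Several tools in the upper bound are known.

- Lemma 3.1 is the sparse partition of B. Awerbuch and D. Peleg [A-4], in the form used in [J-1].
- Proposition 4.2 follows the online covering method of [B-1, A-5, A-6].
- Replacing holding costs by leases on intervals is standard [M-1, G-5].
- Routes chosen without knowledge of the load function appear, for one metric, in [G-4].
- Routes that climb through centers at increasing scales, derived from the initial parts of fractional chains, appear for two metrics in [G-1].

Theorem 3.1 treats any number of metrics and all monotone sublinear measures of load at once.

## CHAPTER 3

This chapter gives a procedure for turning fractional flows into single chains when every arc carries a vector of costs. Time plays no part in it.

### 3.1 Definitions

Consider an undirected network on $n$ nodes, with parallel arcs allowed. Arc $e$ has a nonnegative cost vector $c_e=(c_{e1},\dots,c_{eJ})$. Fix $\epsilon>0$ and an integer $B\ge2$, and put $\nu=1+\log n$.

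Commodity $i$ has distinct ends $s_i,s_i'$ and a probability distribution on chains between them. Let $\varphi_{ei}$ be the probability that its chain uses $e$, and let $\varphi_e=(\varphi_{ei})_i$. The unit vector of commodity $i$ is written $1_i$.

A *load measure* is a nonnegative, nondecreasing function $g$ on nonnegative vectors indexed by the commodities, such that $g(z+z')\le g(z)+g(z')$ and $g(\theta z)=\theta g(z)$ for $\theta\ge0$.

Regard each arc as a segment along which its cost vector accrues uniformly. An *end piece* of a chain starts at one of its ends and stops anywhere, possibly inside an arc. The *shape* of a piece is obtained by rounding each coordinate of its cost up to the next number in the list $\epsilon,\epsilon B,\epsilon B^2,\dots$. The empty piece has shape $\sigma^0=(\epsilon,\dots,\epsilon)$.

For a shape $\sigma$, the *$\sigma$-length* of arc $e$ is $\frac1J\sum_jc_{ej}/\sigma_j$. A piece of shape $\sigma$ has $\sigma$-length at most 1.

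**Lemma 3.1:**

For any nonnegative arc lengths, one can assign in polynomial time a node $h(v)$, called its *hub*, to every node $v$, so that:

(a) the distance from $v$ to $h(v)$ is at most $2\log n$;

(b) the nodes within distance 1 of any given node have at most $\nu$ different hubs.

The proof is in Appendix A. Let $h_\sigma$ be the assignment obtained from the $\sigma$-lengths, with all ties broken by a fixed rule.

### 3.2 Algorithm

The following steps are carried out for each commodity $i$ separately.

**Step 1:**

For each chain $P$ of positive probability, let an end piece grow from $s_i$ until it is all of $P$, and record the distinct shapes it takes. Do the same from $s_i'$. If $\sigma^P$ is the shape of $P$, this gives the *itinerary*

$$(s_i,\sigma^0),\ \dots,\ (s_i,\sigma^P),\ (s_i',\sigma^P),\ \dots,\ (s_i',\sigma^0).$$

A *move* is an unordered pair of consecutive entries. Write it as $\{(x,\sigma),(x',\sigma')\}$ with $\sigma\le\sigma'$, and with $x=s_i$ in the middle move.

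**Step 2:**

The *weight* of a move is the probability that it occurs in the itinerary of commodity $i$. Select the itinerary whose lightest move is heaviest.

**Step 3:**

Replace each move of this itinerary by the *trunk* named $(\sigma,\sigma',h_\sigma(x),h_{\sigma'}(x'))$. This is a chain of least $\sigma'$-length between the two hubs, chosen by a rule that depends only on the name. Join $s_i$ and $s_i'$ to their hubs under $h_{\sigma^0}$ by chains of least $\sigma^0$-length, called *stubs*. The result is a walk from $s_i$ to $s_i'$. Delete its loops to obtain a chain.

Let $\chi_{ei}$ be 1 if this chain uses $e$ and 0 otherwise, and let $\chi_e=(\chi_{ei})_i$.

### 3.3 Remarks

The chain of a commodity depends neither on the other commodities nor on any load measure. Two further facts will be used.

(i) Every move satisfies $\sigma\le\sigma'\le B\sigma$, because the cost of a growing piece changes continuously.

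(ii) If a move occurs in the itinerary of $P$, then $P$ has an end piece of shape $\sigma$ containing both $x$ and $x'$. For the middle move this piece is $P$ itself. For the other moves $x=x'$.

**Theorem 3.1:**

Suppose that the end pieces of all chains of positive probability, over all commodities, have at most $S$ different shapes. Then for every coordinate $j$ and every load measure $g$,

$$\sum_ec_{ej}\,g(\chi_e)\le\beta\Big[\sum_ec_{ej}\,g(\varphi_e)+\epsilon\sum_ig(1_i)\Big],\qquad\beta=8JB^2S^4\nu^3. \tag{3.1}$$

**Proof:**

A commodity has at most $S^2$ possible moves: $S(S-1)/2$ at each end and $S$ in the middle. The moves of weight less than $S^{-2}$ therefore have total weight less than 1, and some itinerary avoids them all. Hence every move selected in Step 2 has weight at least $S^{-2}$.

We first bound the left side of (3.1) in terms of trunks. Since $\sigma'$-lengths do not exceed $\sigma$-lengths, Lemma 3.1(a) and Remark (ii) show that a trunk has $\sigma'$-length at most $4\log n+1\le4\nu$. Its $j$th cost is thus at most $4\nu J\sigma_j'\le4\nu JB\sigma_j$. The two stubs of a commodity together have $j$th cost at most $4\nu J\epsilon$.

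For each name $A=(\sigma,\sigma',h,h')$ in use, put $\sigma^A=\sigma$, and let $z_A$ be the 0–1 vector of the commodities using it. The vector $\chi_e$ is at most the sum of the $z_A$ for trunks through $e$ and of the $1_i$ for stubs through $e$. Consequently

$$\sum_ec_{ej}\,g(\chi_e)\le4\nu JB\sum_A\sigma^A_j\,g(z_A)+4\nu J\epsilon\sum_ig(1_i). \tag{3.2}$$

A commodity uses at most $S^2$ trunks. The names with $\sigma_j^A=\epsilon$ therefore contribute at most $\epsilon S^2\sum_ig(1_i)$ to the sum over $A$.

Now take $A=(\sigma,\sigma',h,h')$ with $\sigma_j>\epsilon$. Let $E(A)$ be the set of arcs having an end node $v$ with both of these properties:

- some node within $\sigma$-distance 1 of $v$ has hub $h$ under $h_\sigma$;
- some node within $\sigma'$-distance 1 of $v$ has hub $h'$ under $h_{\sigma'}$.

By Lemma 3.1(b), any one arc lies in at most $2S^2\nu^2$ of the sets $E(A)$.

Let commodity $i$ use $A$ through the move $\{(x,\sigma),(x',\sigma')\}$. With probability at least $S^{-2}$, its random chain has an end piece of shape $\sigma$ containing $x$ and $x'$. Every node of that piece is within distance 1 of $x$ and of $x'$, in both lengths. So every arc used by the piece, wholly or in part, lies in $E(A)$. Since $\sigma_j>\epsilon$, the $j$th cost of the piece exceeds $\sigma_j/B$. Taking expectations,

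$$\sum_{e\in E(A)}c_{ej}\,\varphi_{ei}\ge\frac{\sigma_j}{BS^2}.$$

This holds for every commodity using $A$, so as vectors

$$\sigma_j\,z_A\le BS^2\sum_{e\in E(A)}c_{ej}\,\varphi_e .$$

Apply $g$ and add over these names $A$. They contribute at most $2BS^4\nu^2\sum_ec_{ej}\,g(\varphi_e)$ to the sum over $A$ in (3.2). Substituting the two contributions gives (3.1). ||

## CHAPTER 4

This chapter proves Theorem 1.1. Capacity is provided in modules having only $K+1$ different lifetimes. This restriction loses a factor of about $T^{1/K}$, and the rounding of Chapter 3 loses about $2^{O(K)}$. The two losses balance when $K$ is near $\sqrt{\log T}$.

### 4.1 Reformulation of the Problem

An arc with $a_m(1)=b_m(1)=w_m(1)=0$ is entirely free, by (A1) and (A2). Give such arcs $D$ channels permanently and contract them. A *commodity* $i$ is then a pair of distinct nodes, together with a period $t_i$ in which the pair has a requirement $r_i\ge1$.

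Put
$$K=\lceil\sqrt{\log T}\,\rceil,\qquad B=2^K,\qquad T'=B^K .$$
Then $T\le T'\le2T^3$. For $k=0,\dots,K$, divide $\{1,\dots,T'\}$ into consecutive *blocks of level $k$*, each of length $B^k$. Let $I_k(\tau)$ be the one containing $\tau$. The *sizes* are the numbers $1,2,4,\dots,2^{\lceil\log D\rceil}$, and $\Lambda$ is the number of sizes.

Replace each arc $m$ by parallel *links* $e=(m,k_e,\lambda_e)$, one for every level and size. A *module* on link $e$ supplies $\lambda_e$ channels on arc $m$ within one block of level $k_e$. Put

$$p_e=a_m(\lambda_e)+B^{k_e}b_m(\lambda_e),\qquad q_e=w_m(\lambda_e).$$

After the contraction, $p_e+q_e>0$ for every link.

For each link $e$ and each block $I$ of level $k_e$, let $y_{eI}\ge0$ be a fractional number of modules. Define

$$F_\tau(y)=\sum_{e,I}p_e\,y_{eI}+\sum_eq_e\,y_{e,I_{k_e}(\tau)},\qquad F(y)=\max_{1\le\tau\le T'}F_\tau(y).$$

Let $Y_t$ be the set of $y\ge0$ for which the commodities of period $t$ have unit flows $\varphi_{ei}$ in the link network satisfying

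$$\varphi_{ei}\le y_{eI},\qquad\sum_{i:\,t_i=t}r_i\,\varphi_{ei}\le\lambda_e\,y_{eI},\qquad\text{where }I=I_{k_e}(t). \tag{4.1}$$

Here $\varphi_{ei}$ counts both directions. The number

$$LP(t)=\min\{F(y):y\in Y_1\cap\dots\cap Y_t\}$$

is the value of a linear program of polynomial size. It is nondecreasing in $t$, and positive once a commodity has appeared.

**Proposition 4.1:**

$LP(t)\le8B(K+1)\Lambda\,Z^*(t)$.

**Proof:**

Take any plan for the first $t$ periods, and remove all cycles from its flows. Fix an arc $m$. If $C_m(\tau)\ge1$, call $\tau$ *$\lambda$-critical*, where $\lambda$ is the least size not below $\min(C_m(\tau),D)$. Then $C_m(\tau)>\lambda/2$, and the flow on $m$ in period $\tau$ is at most $\lambda$.

A *$\lambda$-run* is a maximal subinterval of $\{1,\dots,t\}$ on which $C_m>\lambda/4$ and which contains a $\lambda$-critical period. Partition each run into its maximal blocks. There are at most $2B(K+1)$ of them. For each such block $I$, of level $k$, set $y_{eI}=1$ for $e=(m,k,\lambda)$. Set all other variables to zero.

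In a $\lambda$-critical period, place the flow of arc $m$ on the link of size $\lambda$ whose chosen block contains that period. Then (4.1) holds.

By (A1), $f(\lambda)\le4f(x)$ for every cost function $f$ and every integer $x>\lambda/4$. Just before a run the capacity is at most $\lambda/4$, and during the run it exceeds $\lambda/2$. So the plan spends at least $a_m(\lambda)/4$ on additions during the run. In each period of the run it also spends at least $b_m(\lambda)/4$ on operation, and it ties up equipment worth at least $w_m(\lambda)/4$.

The runs for one arc and one size are disjoint. Each size therefore contributes at most $8B(K+1)Z(t)$ to any $F_\tau(y)$. Summing over the sizes completes the proof. ||

**Proposition 4.2:**

There is a number $H=O(\log^2N)$, $H\ge1$, and a deterministic polynomial-time rule with the following property. The rule is given $\Theta>0$ and then some of the sets $Y_t$, one at a time. It maintains a nondecreasing vector $y$ which lies in every set given so far and satisfies $F(y)\le H\Theta$. This is guaranteed as long as those sets have a common point $y^*$ with $F(y^*)\le\Theta$.

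The proof is in Appendix B.

### 4.2 The Cost Vectors

A link has a cost only at its own level. Used directly, such costs would give $(\log N)^{O(K)}$ shapes, which is too many. We therefore spread each cost over all levels $l=0,\dots,K$:

$$p_{el}=p_e\min(1,B^{\,l-k_e}),\qquad q_{el}=q_e\min(1,B^{\,k_e-l}).$$

The vector $c_e$ has $J=4(K+1)$ coordinates, arranged in the four groups

$$(p_{el})_l,\qquad(p_{el}/\lambda_e)_l,\qquad(q_{el})_l,\qquad(q_{el}/\lambda_e)_l .$$

Proposition 4.3 will show that few shapes remain, and Proposition 4.4 that the spreading costs little.

### 4.3 Algorithm

Nothing is built until the first commodity appears. From then on, the following steps are taken in each period $t$.

**Step 1:**

Let $\Theta$ be the least integral power of 2 with $\Theta\ge LP(t)$. If this value is new, begin a new *phase*: restart the rule of Proposition 4.2 with this $\Theta$, and set $\epsilon=\Theta/(TD)$.

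**Step 2:**

Give $Y_t$ to the rule, and find flows satisfying (4.1) for the resulting $y$. Decompose each flow into chains, dropping cycles. Discard every chain on which $\sum_e(p_e+q_e)>2H\Theta$, and rescale the rest to a probability distribution.

**Step 3:**

Apply the algorithm of Section 3.2 to each commodity of period $t$, in the link network with the vectors $c_e$ and the numbers $\epsilon$ and $B$. Send the whole requirement along the chain obtained.

**Step 4:**

Remove the modules whose block has ended. On each link, add just enough modules that those belonging to the current phase can carry the present flow. A module added on link $e$ remains until the end of $I_{k_e}(t)$. Let $C_m(t)$ be the total size of the modules present on arc $m$.

### 4.4 Analysis

Before the discarding in Step 2, the mean of $\sum_e(p_e+q_e)$ over the chains of a commodity is at most $F_t(y)\le H\Theta$, by (4.1). Thus at least half of the flow survives. From now on $\varphi$ denotes the rescaled flows. They satisfy (4.1) with $2y$ in place of $y$.

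Fix a date and a phase. Consider the commodities of that phase up to that date, and let $y$ be the latest vector of the phase.

**Proposition 4.3:**

In one phase there are at most $S=(2^KL)^4$ shapes, where $L=1+\lceil\log(2HTD)\rceil$.

**Proof:**

Every coordinate of an end piece is at most $2H\Theta=2HTD\epsilon$. So a coordinate of its shape takes at most $L$ values.

In the first two groups, consecutive coordinates $x,x'$ of a link satisfy $x\le x'\le Bx$. In the last two they satisfy $x'\le x\le Bx'$. These inequalities survive nonnegative linear combination and rounding to a shape. A group of a shape is thus determined by its first coordinate and $K$ binary choices. ||

For a block $I$ of any level, define the load measures

$$U_I(z)=\max_{i:\,t_i\in I}z_i,\qquad V_I(z)=\max_{\tau\in I}\sum_{i:\,t_i=\tau}r_iz_i ,$$

where an empty maximum is zero. Put $\mu_{eI}(z)=U_I(z)+V_I(z)/\lambda_e$. This quantity is nondecreasing when $I$ is enlarged. When $I$ is partitioned into smaller blocks, it is at most the sum of its values on the parts. By (4.1),

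$$\mu_{eI}(\varphi_e)\le4y_{eI}\qquad\text{if }I\text{ has level }k_e. \tag{4.2}$$

For a family of vectors $z=(z_e)$, a level $l$, and a block $I$ of level $l$, put

$$P_l(z)=\sum_ep_{el}\sum_{I'\text{ of level }l}\mu_{eI'}(z_e),\qquad Q_I(z)=\sum_eq_{el}\,\mu_{eI}(z_e).$$

**Proposition 4.4:**

$P_l(\varphi)\le4H\Theta$ and $Q_I(\varphi)\le4(K+1)H\Theta$.

**Proof:**

Let $e$ have level $k$. If $l\ge k$, the sum of $\mu_{eI'}(\varphi_e)$ over the blocks of level $l$ is at most the sum over the blocks of level $k$. If $l<k$, it is at most $B^{k-l}$ times that sum, and this factor is cancelled by the definition of $p_{el}$. Hence (4.2) gives $P_l(\varphi)\le4\sum_{e,I'}p_ey_{eI'}\le4H\Theta$.

For $Q_I$, consider the links of one level $k$. For every block $I'$ of level $k$, (4.2) gives

$$\sum_{e:\,k_e=k}q_e\,\mu_{eI'}(\varphi_e)\le4F(y)\le4H\Theta .$$

If $k\ge l$, apply this to the block $I'$ containing $I$. If $k<l$, add it over the $B^{l-k}$ blocks $I'$ inside $I$; the definition of $q_{el}$ cancels their number. In either case level $k$ contributes at most $4H\Theta$ to $Q_I(\varphi)$. ||

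**Proof of Theorem 1.1:**

The plan is feasible by Step 4, and no step looks at a future requirement. Each step takes polynomial time, since $T'$ and $S$ are polynomial in the length of the input.

Each $P_l$ is a sum of two expressions of the kind bounded in Theorem 3.1. The load measures are $\sum_{I'}U_{I'}$ and $\sum_{I'}V_{I'}$, summed over level $l$. The same is true of $Q_I$, with the load measures $U_I$ and $V_I$. All four satisfy $g(1_i)\le r_i$, so $\epsilon\sum_ig(1_i)\le\Theta$. Theorem 3.1 and Proposition 4.4 give

$$P_l(\chi)\le6\beta H\Theta,\qquad Q_I(\chi)\le6(K+1)\beta H\Theta. \tag{4.3}$$

The number of modules of this phase on link $e$ in block $I$ is

$$\lceil V_I(\chi_e)/\lambda_e\rceil\le\mu_{eI}(\chi_e).$$

By (A1), we only overestimate (1.1) if we price every module separately. By (A2), installing, operating and dismantling one module costs at most $2p_e$. Since $p_{el}=p_e$ and $q_{el}=q_e$ for $l=k_e$, these costs total at most $2\sum_lP_l(\chi)$ for the phase. In any period $\tau$, the modules of the phase tie up equipment worth at most $\sum_lQ_{I_l(\tau)}(\chi)$. By (4.3), the phase contributes at most $12(K+1)^2\beta H\Theta$ to $Z(t)$.

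The values of $\Theta$ used through period $t$ are distinct powers of 2, each less than $2LP(t)$. Their sum is less than $4LP(t)$. With Proposition 4.1 we obtain

$$Z(t)\le384\,(K+1)^3B\Lambda\beta H\;Z^*(t).$$

Here $\beta=32(K+1)B^2(2^KL)^{16}\nu^3$. The numbers $L$, $\nu$ and $\Lambda$ are $O(\log N)$, and $H=O(\log^2N)$. Hence

$$\alpha=O\big(K^4\,2^{19K}(\log N)^{22}\big).\quad||$$

### 4.5 Remarks

(i) No attempt has been made to reduce the constants, and the procedure is not proposed for practical computation in this form.

(ii) If (A2) is weakened to $d_m\le\theta a_m$ with $\theta\ge1$, the same proof applies with $\alpha$ multiplied by $(1+\theta)/2$.

(iii) Some such assumption is needed for a guarantee at all dates. Let one channel be required, in period 1 only, across two parallel arcs with fixed charges. The first has $b=1$ and $d=T$, the second has $a=\sqrt T$, and all other costs are zero. Then $Z^*(1)=1$ and $Z^*(T)\le\sqrt T$. But every plan has $Z(1)\ge\sqrt T$ or $Z(T)\ge T$.

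## CHAPTER 5

This chapter proves Theorem 1.2 and lists some open questions. We construct many rhythms of traffic, and for each a chain which is cheap for that rhythm and dear for all the others.

### 5.1 Label Cover

An instance of Label Cover is a bipartite graph with edge set $E$, together with a set of labels for each vertex. Each edge $uv$, with $u$ on the left, has a map $\pi_{uv}$ from the labels of $u$ to those of $v$. The edges are called *constraints*. A choice of one label for each vertex *satisfies* $uv$ if $\pi_{uv}$ takes the label of $u$ to the label of $v$.

We use the following standard consequence of the PCP theorem [A-2] and the parallel repetition theorem [R-1], applied to the bounded-occurrence formulas of [F-1].

**Known Theorem:**

There is a constant $\gamma>0$ such that, for every integer $\rho\ge1$, a 3SAT formula of size $n_0$ can be transformed in time $n_0^{O(\rho)}$ into a Label Cover instance with degrees at most $5^\rho$ and label sets of size at most $7^\rho$. If the formula is satisfiable, some labelling satisfies all constraints. Otherwise no labelling satisfies more than the fraction $2^{-\gamma\rho}$ of them.

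Put $\Gamma=2^{\lfloor\gamma\rho/3\rfloor}$, with $\rho$ large enough that $\Gamma\ge2$. Colour the constraints with $R\ge2$ colours, so that constraints sharing a vertex have different colours.

Put $\kappa=2\lceil\log R\rceil$. Represent each colour by a word $x=(x_0,\dots,x_{\kappa-1})$, consisting of its binary number followed by the complement of that number. For any two different colours $x,x'$ there is then a $j$ with $x_j=1$ and $x_j'=0$.

### 5.2 Construction

**Seasons.** The horizon consists of $R$ consecutive *seasons*, one for each colour. A season has $\Gamma^{2\kappa}$ periods, so $T=R\,\Gamma^{2\kappa}$. Within a season, number the periods from 0 and write the numbers in base $\Gamma$, digit 0 being the least significant. A period of season $x$ is *busy* if, for every $j=0,\dots,\kappa-1$,

- digit $2j$ is zero when $x_j=1$;
- digit $2j+1$ is zero when $x_j=0$.

Each season has $\Gamma^\kappa$ busy periods.

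A *$j$-window* consists of the $\Gamma^{2j+1}$ periods of a season that have given values of all digits from $2j+1$ upward. Counting free digits gives two facts about season $x$.

**(W0)** If $x_j=0$, its busy periods meet exactly $\Gamma^{\kappa-1-j}$ of its $j$-windows.

**(W1)** If $x_j=1$, each of its $j$-windows contains at most $\Gamma^j$ busy periods.

**Gates.** An *arc of type $j$* has the fixed charges

$$a^{(j)}=\Gamma^{\,j+1-\kappa}\ \text{ for installation},\qquad b^{(j)}=a^{(j)}/\Gamma^{2j+1}\ \text{ for operation}.$$

A *gate of colour $x$* is a chain with one arc of type $j$ for each $j$ with $x_j=0$. It has $\kappa/2$ arcs, and its interior nodes belong to nothing else.

**Network.** There is one sink. The other nodes outside the interiors of gates are called *junctions*.

- For each left vertex $u$ and each of its labels $\xi$, there are two junctions $(u,\xi)^-$ and $(u,\xi)^+$, joined by a *label arc*.
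- For each right vertex $v$ and each of its labels $\zeta$, there is a junction $(v,\zeta)$, joined to the sink by a label arc.
- For each constraint $uv$ there is a source junction $s_{uv}$. For every label $\xi$ of $u$, one gate joins $s_{uv}$ to $(u,\xi)^-$, and another joins $(u,\xi)^+$ to $(v,\pi_{uv}(\xi))$. These gates have the colour of $uv$.

A label arc has a fixed installation charge equal to the degree of its vertex, and no operating cost. All $d_m$ and $w_m$ are zero.

**Requirements.** One channel is required between $s_{uv}$ and the sink in each busy period of the season having the colour of $uv$.

Call an arc *open* when its capacity is positive. With fixed charges we may suppose that an open arc always has capacity $D$. It then pays its installation charge once for each maximal interval in which it is open.

### 5.3 The Gap

**Proposition 5.1:**

If some labelling satisfies all constraints, then $Z^*(T)\le2(\kappa+1)|E|$.

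**Proof:**

Keep the arcs of the chosen labels open throughout. This costs the sum of the degrees, which is $2|E|$. Each constraint then has a chain to the sink consisting of two of these arcs and two of its own gates.

Open an arc of type $j$ in these gates during the $j$-windows that contain a busy period of the constraint. One window costs at most $2a^{(j)}$, so by (W0) the arc costs at most 2. The two gates together cost at most $2\kappa$. ||

**Proposition 5.2:**

If no labelling satisfies more than the fraction $2^{-\gamma\rho}$ of the constraints, then $Z^*(T)>\Gamma|E|/8$.

**Proof:**

Suppose a plan costs at most $\Gamma|E|/8$. For each constraint and each of its busy periods, choose an open chain from its source to the sink. Call the chain *stray* if it uses a gate whose colour differs from that of the constraint. A chain that enters a gate traverses all of it.

The junctions *of* the constraint $uv$ are $s_{uv}$ and the junctions of $u$ and $v$. Two constraints of the same colour have no junction in common. Hence a chain from $s_{uv}$ visits only junctions of $uv$ until it enters a gate of another colour or reaches the sink.

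We first bound the cost of stray chains. An open interval of length $\ell$ on an arc of type $j$ costs $a^{(j)}(1+\ell/\Gamma^{2j+1})$. It meets at most $2+\ell/\Gamma^{2j+1}$ of the $j$-windows. So the plan pays at least $a^{(j)}/2$ for every $j$-window in which that arc is ever open.

Take a stray chain of a constraint of colour $x$, and let $x'$ be the colour of its first foreign gate. Choose $j$ with $x_j=1$ and $x_j'=0$. Charge the chain to the pair consisting of the arc of type $j$ in that gate and the current $j$-window.

A window lies in a single season, so all chains charged to one pair come from constraints of one colour. Each of these constraints has an end of the gate among its junctions, so there are at most two of them. By (W1), at most $2\Gamma^j$ chains are charged to the pair. Each stray chain therefore accounts for a cost of at least

$$\frac{a^{(j)}}{4\Gamma^j}=\frac{\Gamma^{1-\kappa}}4 .$$

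A constraint all of whose $\Gamma^\kappa$ chains are stray accounts for at least $\Gamma/4$. Hence at least $|E|/2$ constraints have a chain that is not stray.

Such a chain, for the constraint $uv$, passes in order through $s_{uv}$, $(u,\xi)^-$, $(u,\xi)^+$ and $(v,\pi_{uv}(\xi))$ for some $\xi$. It must then take the label arc to the sink, since any other gate of its colour would force it back to $s_{uv}$. Let $L_u$ be the set of labels of $u$ whose arcs are ever open, and define $L_v$ likewise. We have shown that $\xi\in L_u$ and $\pi_{uv}(\xi)\in L_v$.

The label arcs cost at least $\sum_{uv\in E}(|L_u|+|L_v|)$. So at most $|E|/4$ constraints have $|L_u|+|L_v|>\Gamma/2$. This leaves at least $|E|/4$ constraints which have a satisfying pair in $L_u\times L_v$ and for which $|L_u||L_v|\le\Gamma^2/16$.

Give each vertex a label drawn independently and uniformly from its list, or any label if the list is empty. The expected fraction of constraints satisfied is at least $4/\Gamma^2>2^{-\gamma\rho}$, a contradiction. ||

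**Proof of Theorem 1.2:**

By Propositions 5.1 and 5.2, a procedure whose factor is at most

$$\frac{\Gamma}{16(\kappa+1)} \tag{5.1}$$

decides whether the formula is satisfiable. In each case below the instance is built in time quasi-polynomial in $n_0$, and $n_0$ is assumed large.

(i) Colour the constraints greedily, so that $R\le2\cdot5^\rho$ and $\kappa=O(\rho)$. Take $\rho=\lceil\log n_0\rceil$. Then $T$, $D$ and the size of the network are all $2^{O(\rho^2)}$. The quantity (5.1) is $2^{\Omega(\rho)}$, which is at least $2^{c\sqrt{\log N}}$ for a small enough $c$.

(ii) Give every constraint its own colour, and merge all sources into one node. No two constraints have the same colour, so the proofs of both propositions are unchanged. Now $\kappa=O(\rho\log n_0)$ and $\log N=O(\rho^2\log n_0)$. Take $\rho=\lceil(\log n_0)^{1/\eta}\rceil$. Then $\log N=O(\rho^{2+\eta})$, and hence $(\log N)^{1/2-\eta}=o(\rho)$. The quantity (5.1) is still $2^{\Omega(\rho)}$.

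(iii) Start from the instance of (i), with optimum $Z^*$. Take $T$ copies of its network that share only the sink. In copy $j$, for $j=0,\dots,T-1$, rotate the requirement schedule cyclically by $j$ periods. Keep the installation charges, and replace each operating charge $b_m$ by the equipment charge $w_m=Tb_m$. We show that the new optimum lies between $TZ^*/2$ and $2TZ^*$.

Rotating a plan preserves the number of open periods of each arc and at most doubles its number of open intervals. Use the rotated optimal plan in each copy. In every period the equipment in use is then worth exactly $T$ times the original operating cost, so the total cost is at most $2TZ^*$.

Conversely, the maximum in (1.1) is at least the average over the $T$ periods. So any plan costs at least the sum of the costs of its copies at the original prices. Rotating back shows that each of these is at least $Z^*/2$.

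The gap is thus reduced by at most a factor 4, while $N$ is at most squared. Decreasing $c$ completes the proof. ||

### 5.4 Future Research Directions

The constant multiplying $\sqrt{\log N}$ in the exponent is not determined. For a single pair, it remains open whether the loss $\eta$ in Theorem 1.2(ii) can be removed.

Corollary 1.1 treats budgets only when unspent money is carried forward, and it may exceed them by the factor $\alpha$. Budgets which lapse at the end of each year are not covered. Neither are costs at the nodes, nor prices which change at different rates on different arcs.

## APPENDIX A

**Proof of Lemma 3.1:**

Work in rounds. At the start of a round, let $X$ be the set of nodes that have no hub. While $X$ is not empty, choose $v\in X$, and let $X_j$ be the set of nodes of $X$ within distance $2j$ of $v$. Take the least $j\ge0$ with $|X_{j+1}|\le2|X_j|$. Give the nodes of $X_j$ the hub $v$, and remove $X_{j+1}$ from $X$.

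By the choice of $j$ we have $|X_j|\ge2^j$. Hence $j\le\log n$, which proves (a).

Each round gives hubs to at least half of the nodes lacking one, so there are at most $\nu$ rounds. Two nodes that receive different hubs in the same round are at distance greater than 2. A ball of radius 1 therefore contributes at most one hub per round, which proves (b). ||

## APPENDIX B

**Proof of Proposition 4.2:**

Number the variables $y_1,\dots,y_W$, and let $F_{\tau v}$ be the coefficient of $y_v$ in $F_\tau$. Rescale so that $\Theta=1$ and $\max_\tau F_{\tau v}=1$ for every $v$. Choose an integer $G=O(\log N)$ with

$$G\ge\log(4T'),\qquad G\ge4\log(2WG^2),$$

and put $H=G^2$. Define

$$\Psi=\sum_\tau2^{F_\tau(y)/G},\qquad\omega_v=\sum_\tau F_{\tau v}\,2^{\lfloor F_\tau(y)/G\rfloor}.$$

Start with $y_v=1/W$ for all $v$, so that $\Psi\le2T'$.

While $y$ is not in the current set $Y_t$, find by linear programming a valid inequality $u\cdot y\ge u_0$ for $Y_t$ which the present $y$ violates. The set $Y_t$ is nonempty and closed under increasing coordinates, so $u\ge0$ and $u\ne0$. Also $u\cdot y<u\cdot y^*$. Scale $u$ so that the largest of the numbers $\delta_v=u_v/\omega_v$ equals $1/G$, and multiply each $y_v$ by $1+\delta_v$. Since $y$ only increases, it stays in all the earlier sets.

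We show by induction that $\Psi\le4T'$ after every step. Suppose this held before the present step and all earlier ones. Before each of them $F_\tau(y)\le G^2$, so the step increases $F_\tau(y)$ by at most $G$. Since $2^x-1\le x$ on $[0,1]$, the step increases $\Psi$ by at most

$$\frac2G\sum_v\omega_v\delta_vy_v=\frac2G\,u\cdot y\le\frac2G\,u\cdot y^*=\frac2G\sum_v\omega_v\delta_vy_v^* .$$

After the present step, $y_v\le F(y)\le2G^2$. Since $\delta_v\le\log(1+\delta_v)$, the sum of $\delta_v$ over all steps so far is at most $\log(2WG^2)\le G/4$. The weights $\omega_v$ never decrease, and $\sum_v\omega_vy_v^*\le\Psi$ because $F(y^*)\le1$. Adding the increases, the new value of $\Psi$ satisfies

$$\Psi\le2T'+\tfrac12\Psi .$$

Thus $\Psi\le4T'$, and so $F(y)\le G^2=H$ at all times.

Every step has $\delta_v=1/G$ for some $v$, so there are at most $WG^2/4$ steps in all. The violated inequality can be taken from a basic solution of the Farkas system for the flow constraints and (4.1), normalized without reference to $y$. Its length is then polynomial in the input, independently of $y$. The same holds for the weights $\omega_v$. Each $y_v$ is therefore a product of polynomially many rational numbers of polynomial length, and the rule runs in polynomial time. ||

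## REFERENCES

A-1 Anthony, B. M. and A. Gupta, "Infrastructure Leasing Problems," Proc. IPCO, (2007).

A-2 Arora, S., C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof Verification and the Hardness of Approximation Problems," J. ACM, Vol. 45, (1998).

A-3 Awerbuch, B. and Y. Azar, "Buy-at-Bulk Network Design," Proc. FOCS, (1997).

A-4 Awerbuch, B. and D. Peleg, "Sparse Partitions," Proc. FOCS, (1990).

A-5 Azar, Y., U. Bhaskar, L. Fleischer and D. Panigrahi, "Online Mixed Packing and Covering," Proc. SODA, (2013).

A-6 Azar, Y., N. Buchbinder, T-H. H. Chan et al., "Online Algorithms for Covering and Packing Problems with Convex Objectives," Proc. FOCS, (2016).

B-1 Buchbinder, N. and J. Naor, "Online Primal-Dual Algorithms for Covering and Packing," Mathematics of Operations Research, Vol. 34, (2009).

C-1 Chakrabarty, D., A. Ene, R. Krishnaswamy and D. Panigrahi, "Online Buy-at-Bulk Network Design," arXiv:1509.03212, (2015).

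C-2 Chekuri, C., M. Hajiaghayi, G. Kortsarz and M. R. Salavatipour, "Approximation Algorithms for Nonuniform Buy-at-Bulk Network Design," SIAM J. Computing, Vol. 39, (2010).

C-3 Chekuri, C. and R. Jain, "Approximation Algorithms for Hop Constrained and Buy-at-Bulk Network Design via Hop Constrained Oblivious Routing," arXiv:2404.16725, (2024).

D-1 Dodis, Y. and S. Khanna, "Designing Networks with Bounded Pairwise Distance," Proc. STOC, (1999).

F-1 Feige, U., "A Threshold of ln n for Approximating Set Cover," J. ACM, Vol. 45, (1998).

F-2 Fragkos, I., J.-F. Cordeau and R. Jans, "Decomposition Methods for Large-Scale Network Expansion Problems," Transportation Research Part B, Vol. 144, pp. 60-80, (2021).

G-1 Gholami, I. and M. Hajiaghayi, "Nonuniform Buy-at-Bulk Network Design: Tight Approximation and LP Integrality Gap," arXiv:2611.06894, (2026).

G-2 Gomory, R. E. and T. C. Hu, "Synthesis of a Communication Network," J. SIAM, Vol. 12, pp. 348-369, (1964).

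G-3 Gupta, A., M. Hajiaghayi and A. Kumar, "Stochastic Steiner Tree with Non-uniform Inflation," Lecture Notes in Computer Science, Vol. 4627, pp. 134-148, (2007).

G-4 Gupta, A., M. Hajiaghayi and H. Räcke, "Oblivious Network Design," Proc. SODA, (2006).

G-5 Gupta, A., K. Talwar and U. Wieder, "Changing Bases: Multistage Optimization for Matroids and Matchings," arXiv:1404.3768, (2014).

J-1 Jia, L., G. Lin, G. Noubir, R. Rajaraman and R. Sundaram, "Universal Approximations for TSP, Steiner Tree, and Set Cover," Proc. STOC, (2005).

M-1 Meyerson, A., "The Parking Permit Problem," Proc. FOCS, (2005).

R-1 Raz, R., "A Parallel Repetition Theorem," SIAM J. Computing, Vol. 27, (1998).

S-1 Sen, S., "A Multi-Commodity Concave Cost Minimization Problem for Communication Networks," ORC 72-5, Operations Research Center, University of California, Berkeley, (February 1972).

S-2 Silva, W. A., S. D. Jena and K. Jeswani, "Mathematical Formulations for Multi-Period Network Design with Modular Capacity Adjustments," Report CIRRELT-2021-43, (2021).

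Y-1 Yaged, B., "Minimum Cost Routing for Dynamic Network Models," Networks, Vol. 3, (1973).

Z-1 Zadeh, N., "On Building Minimum Cost Communication Networks over Time," Networks, Vol. 4, (1974).
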